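# Which Assumptions on the Labelling Rule Allow Trusted Predictions? A Characterization for Binary Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without assumptions on the data, prediction sets that are valid at every instance are essentially uninformative. We determine which assumptions remove this obstacle, for binary labels and for assumptions that restrict the conditional labelling function to a family $\mathcal F$ while leaving the marginal arbitrary. Validity is required at each instance separately, with high probability over the sample. We introduce a combinatorial parameter, the box-star number. For every $\mathcal F$, valid learners can uniformly approach the risk of the Bayes coverage sets if and only if this parameter is finite at all scales. In general, the scale at which it becomes infinite equals the limiting excess risk, as the allowed failure probability tends to zero. The parameter also gives polynomial upper and lower bounds on the sample complexity. The family need not be convex or learnable. Finally, knowledge of the marginal can reduce the worst-case number of labels quadratically, and never by more.

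## 1 INTRODUCTION

A person affected by an automated prediction wants to know whether that particular prediction is reliable. A guarantee averaged over the population does not say. Without prior knowledge, no useful guarantee for individual instances is possible [Vovk, 2013, Lei and Wasserman, 2014, Barber et al., 2021].

Ananthakrishnan et al. [2021] took up the question of whether prior knowledge can overcome this impossibility. They showed that Lipschitzness of the conditional labelling function (CLF) suffices, and they obtained region-wise or domain-wide guarantees under other assumptions. This leaves open where the boundary lies. We locate it for binary labels and all assumptions of the form "the CLF belongs to $\mathcal F$".

The main difficulty is that one can trust a label without being able to estimate the CLF. Small variations in the noise level may be too complex to learn, and may still show that a given instance is safe. Conversely, averaging over such variations may hide a dangerous instance that no single member of $\mathcal F$ could hide. Example 1 exhibits both effects.

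Our contributions are as follows. Throughout, validity holds at each instance separately, and performance is measured in the worst case over marginals.

- **A characterization.** We define the box-star number of $\mathcal F$. Valid coverage sets can approach the Bayes risk exactly when it is finite at every scale. It gives polynomial bounds on the sample complexity in both directions (Theorem 1).
- **The price of validity.** The largest scale at which the box-star number is infinite determines the excess risk that no amount of data removes (Corollary 1).
- **Conditional coverage.** The same parameter characterizes when the conditional coverage of conformal prediction is compatible with vanishing excess risk (Corollary 2).
- **Unlabelled data.** Knowing the marginal saves at most a square in the number of labels, and some families attain this saving (Theorem 2).

All proofs are in Appendix A.

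## 2 RELATED WORK

**Conformal prediction.** Barber [2020] proves an impossibility result for confidence intervals on the CLF. Tibshirani et al. [2026] derive the impossibility of conditional coverage through hypothesis testing. Like the results cited above, these require validity under all distributions. Our lower bound uses the same kind of mixture and birthday argument. The new part is the converse: for an arbitrary family $\mathcal F$, one explicit type of mixture is the only obstruction.

**Selective classification.** El-Yaniv and Wiener [2010] give point-wise guarantees for deterministic labels. There the worst-case abstention rate is governed by the star number [Hanneke and Yang, 2015, Hanneke, 2016]. Jiang [2026] studies the range between this setting and PAC learning. Gelbhart and El-Yaniv [2019] relate point-wise agreement with the best classifier in a class to the disagreement coefficient. In these works the prior knowledge is a class of classifiers. In contrast, we allow any family of label probabilities. Foster et al. [2021] define a scale-sensitive star number for real-valued functions. Stars of that kind compare single functions, and Example 1 shows that such comparisons miss an obstruction.

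**Unlabelled data.** The standard PAC lower bounds use a fixed marginal, so knowing the marginal saves only a constant factor in the worst case. Ben-David et al. [2008] and Dughmi and Pour [2026] study comparisons for individual marginals, and the latter also find a quadratic relation. Robins and Ritov [1997] showed that an unknown design can obstruct inference. The example behind Theorem 2 uses that idea.

**Techniques.** We use hypergraph containers [Balogh et al., 2015, Saxton and Thomason, 2015] in the form due to Campos and Samotij [2024]. We combine them with the boosting procedure behind multiaccuracy [Trevisan et al., 2009, Hébert-Johnson et al., 2018].

## 3 SETUP

A distribution over $X\times\{0,1\}$ consists of a marginal $\mu$ and a CLF $\ell(x)=\Pr[Y=1\mid x]$. The prior knowledge is a non-empty family $\mathcal F\subseteq[0,1]^X$ containing $\ell$. The marginal is arbitrary. We make the usual measurability assumptions, which hold automatically for countable $X$.

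A *label coverage hypothesis* $c$ assigns to each $x$ one of the sets $\{0\}$, $\{1\}$, $\{0,1\}$. A learner maps an i.i.d. sample $S$ of size $m$ to such a hypothesis, and may be randomized. Fix a level $\alpha\in(0,1/2)$.

**Definition 1 (Point-wise validity).** A learner is *$(\alpha,\delta)$-valid* for $\mathcal F$ if, for every $\mu$, every $\ell\in\mathcal F$ and every $x\in X$, with probability at least $1-\delta$ its output satisfies
$$\Pr[Y\notin c(x)\mid x]\le\alpha .$$

The failure event may depend on $x$. This is weaker than requiring one event for all $x$, which Ananthakrishnan et al. [2021] achieve under Lipschitzness.

The constant hypothesis $\{0,1\}$ is valid, so we also need a measure of non-triviality. We use the reject-option loss [Chow, 1970, Herbei and Wegkamp, 2006]. The set $\{0,1\}$ costs $\alpha$, a wrong singleton costs $1$, and a correct singleton costs $0$.

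The least expected loss at $x$ is $\min\{\ell(x),1-\ell(x),\alpha\}$. It is attained by the Bayes coverage hypothesis, which outputs a singleton exactly when that is valid. Let $\mathrm{ex}(c)$ be the expected loss of $c$ minus that of the Bayes coverage hypothesis.

**Definition 2 (Minimax excess risk).** We define
$$\rho(m,\delta)=\inf_{A}\ \sup_{\mu,\ \ell\in\mathcal F}\ \mathbb E\,[\mathrm{ex}(A(S))],$$
where $A$ ranges over the $(\alpha,\delta)$-valid learners that use $m$ examples.

The constant hypothesis shows that $\rho(m,\delta)\le\alpha$.

## 4 A CHARACTERIZATION OF POINT-WISE LABEL COVERAGE

**Definition 3 (Box-star).** Let $0<\gamma\le\alpha$. Distinct points $x_1,\dots,x_N$ form an *$(\alpha,\gamma)$-box-star* for $\mathcal F$ if there are numbers $w_1,\dots,w_N\in[0,\alpha-\gamma]$ and sets $A_{ij}\subseteq[0,1]$ of size one or two, for $i\ne j$, such that:

1. $\min A_{ij}\le w_j\le\max A_{ij}$.
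2. For every $i$ and every choice of $v_j\in A_{ij}$ for $j\neq i$, some $f\in\mathcal F$ satisfies
$$f(x_i)>\alpha\qquad\text{and}\qquad |f(x_j)-v_j|\le 1/N\ \text{ for all } j\ne i .$$

The *box-star number* $s_{\alpha,\gamma}(\mathcal F)$ is the supremum of the sizes of the $(\alpha,\gamma)$-box-stars for $\mathcal F$ and for $1-\mathcal F=\{1-f:f\in\mathcal F\}$.

The values $w_j$ describe data on which the label $0$ looks safe everywhere. For each $i$, the functions that make it unsafe at $x_i$ nearly realize all corners of a box around $w$. Subsets of box-stars are box-stars, and $s_{\alpha,\gamma}$ is non-increasing in $\gamma$.

**Theorem 1.** There is an absolute constant $C$ such that the following holds for every family $\mathcal F$, all $0<\gamma\le\alpha<1/2$ and all $\epsilon,\delta\in(0,1)$. Let $s=s_{\alpha,\gamma}(\mathcal F)$.

(a) If $s<\infty$ and $D=s+1/\gamma+1/\epsilon$, then
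$$\rho(m,\delta)\le\gamma+\epsilon\qquad\text{for all } m\ge C\,D^{12}\epsilon^{-8}\ln(D/\delta).$$

(b) For all $m\ge1$, with the convention $1/\infty=0$,
$$\rho(m,\delta)\ge(1-\delta)\gamma-7m^2/s .$$
This bound holds even for learners that are given the marginal.

In particular, for $\delta\le1/2$, excess risk $\gamma/4$ requires at least $\sqrt{\gamma s/28}$ examples. Excess risk $2\gamma$ is attained with a number of examples polynomial in $s$, $1/\gamma$ and $\ln(1/\delta)$.

Both parts of the theorem use the same scale $\gamma$, so they determine the limiting risk. Let
$$\gamma^*(\mathcal F)=\sup\{\gamma\in(0,\alpha]: s_{\alpha,\gamma}(\mathcal F)=\infty\},$$
with $\sup\emptyset=0$.

**Corollary 1.** For every $\mathcal F$ and $\delta\in(0,1)$,
$$(1-\delta)\,\gamma^*(\mathcal F)\le\lim_{m\to\infty}\rho(m,\delta)\le\gamma^*(\mathcal F).$$
Thus $\rho(m,\delta)\to0$ if and only if $s_{\alpha,\gamma}(\mathcal F)<\infty$ for all $\gamma\in(0,\alpha]$.

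In conformal prediction, coverage is averaged over the sample. A learner has *conditional coverage* $1-\alpha$ if $\Pr_{S,Y}[Y\notin c(x)\mid x]\le\alpha$ for all $\mu$, all $\ell\in\mathcal F$ and all $x$.

**Corollary 2.** There are learners with conditional coverage $1-\alpha$ whose worst-case expected excess risk tends to zero if and only if $s_{\alpha+\gamma,\,2\gamma}(\mathcal F)<\infty$ for all $0<\gamma<\min\{\alpha/2,\,1/2-\alpha\}$.

Familiar assumptions can be read off from Definition 3.

- If $\mathcal F$ contains all functions on an infinite domain, then $\gamma^*=\alpha$, the risk of the trivial hypothesis.
- For $\lambda$-Lipschitz functions, a box-star of size at least $2/\gamma$ is $\gamma/(2\lambda)$-separated. So $\gamma^*=0$ on totally bounded domains.
- For $\{0,1\}$-valued families, the box-star number is finite exactly when the star number is.
- For convex families, averaging over the corners shows that one may take $A_{ij}=\{w_j\}$. We call such a box-star *plain*.

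The next example shows why the general case needs a new parameter.

**Example 1.** Let $X=\mathbb N$ and $u=\alpha/8$. Each function below has one exceptional point $z$, where it equals $1/2$.

- $\mathcal F_1$ contains all such functions with values in $[0,u]$ to the left of $z$ and in $[2u,3u]$ to the right. The sets $\{f>\alpha\}$ have infinite star number. The family has infinite fat-shattering dimension, so its CLFs are not learnable [Kearns and Schapire, 1994]. Nevertheless, $\gamma^*(\mathcal F_1)=0$.
- $\mathcal F_2$ contains all such functions with values in $\{u,3u\}$ to the left of $z$ and value $2u$ to the right. The sets $\{f>\alpha\}$ have VC dimension one, and plain box-stars have bounded size at every scale. Nevertheless, $\gamma^*(\mathcal F_2)\ge3\alpha/4$.

## 5 THE LEARNER

We describe how to certify the label $0$ on a list of points $x_1,\dots,x_n$, with repetitions allowed. The learner applies this to the training points together with the test point, once for each label. Suppose that $s=s_{\alpha,\gamma}(\mathcal F)<\infty$ and $\epsilon\le1/2$. Set
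$$N=s+\lceil1/\gamma\rceil+\lceil1/\epsilon\rceil,\qquad \tau=\frac1{2N},\qquad k=\frac{2N}{\epsilon},\qquad \eta=\frac{\tau}{12k}.$$

Let $G=\{0,\tau,2\tau,\dots,1\}\cup\{\alpha\}$, and let $\bar f$ denote $f$ rounded up to $G$. Then $\bar f(x)>\alpha$ if and only if $f(x)>\alpha$.

A *box* is a pair $B=(a,b)$ of vectors in $G^n$ with $a\le b$. It *contains* $f$ if $a_j\le\bar f(x_j)\le b_j$ for all $j$. A family $\mathcal G$ *fills* $B$ on $T\subseteq[n]$ if, for every choice of $v_j\in\{a_j,b_j\}$ for $j\in T$, some $g\in\mathcal G$ has $\bar g(x_j)=v_j$ for all $j\in T$.

The key structural fact is that every family, however complex, is covered by few boxes that it fills locally.

**Lemma 1 (Covering by boxes).** Let $n\ge4k$ and $t=64k^2|G|^2$. For every $\mathcal G\subseteq[0,1]^X$ there is a collection of at most $(n|G|+1)^t$ boxes such that:

1. Every $g\in\mathcal G$ is contained in one of the boxes.
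2. Let $T$ include each index independently with probability $k/n$. For each box $B$ in the collection, $\mathcal G$ fills $B$ on $T$ with probability at least $3/4$.

For $w\in[0,1]^n$ and a box $B=(a,b)$, define
$$d(w,B)=\sum_{j=1}^n\operatorname{dist}\big(w_j,[a_j-\tau,\,b_j]\big).$$
We associate two *tests* with $B$ and $w$:
$$\varphi_j=\mathbb 1[w_j<a_j-\tau]-\mathbb 1[w_j>b_j],\qquad \psi_j=-\mathbb 1[w_j>\alpha-\gamma\text{ and } b_j\le\alpha].$$

**Algorithm 1** Certifying the label $0$

> **Input:** Points $x_1,\dots,x_n$ and a vector $Z\in\mathbb R^n$.
> **Output:** A set $K\subseteq[n]$ of certified indices.
>
> 1. Using Lemma 1, form a collection $\mathcal B_0$ for $\mathcal F$. For each $i\in[n]$, form a collection $\mathcal B_i$ for $\mathcal F^i=\{f\in\mathcal F:f(x_i)>\alpha\}$.
> 2. Set $w=(1/2,\dots,1/2)$.
> 3. Repeat at most $R=\lceil1/\eta^2\rceil$ times. If some box in $\mathcal B_0\cup\dots\cup\mathcal B_n$ has a test $\chi$ at $w$ with $\langle\chi,Z-w\rangle\ge2\eta n$, replace $w$ by $w+\eta\chi$, clipped to $[0,1]^n$. Otherwise leave the loop.
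> 4. Return $K=\{i: d(w,B)>3\eta n\text{ for all }B\in\mathcal B_i\}$.

**Proposition 1.** Let $\ell\in\mathcal F$ and write $\ell_j=\ell(x_j)$. Let $Z_j\in[0,1/\epsilon]$ be independent with means $\ell_j$. There is an absolute constant $C$ such that, if $n\ge CN^{12}\epsilon^{-8}\ln(N/\delta)$, then with probability at least $1-\delta$:

(i) $\ell_j\le\alpha$ for every $j\in K$.

(ii) $\sum_{j\notin K}(\alpha-\ell_j)_+\le\gamma\,|\{j:\ell_j\le\alpha\}|+2\epsilon n$.

The proof has three steps.

1. The final vector $w$ may be far from $\ell$, but it is close to every listed box that contains $\ell$. This gives validity.
2. If many points with $w_j\le\alpha-\gamma$ are left uncertified, then a random subset of them yields a large box-star.
3. Apart from a small exceptional set, the remaining points cost about $\gamma$ or less on average.

## 6 COMPARING SAMPLE COMPLEXITIES WITH AND WITHOUT THE MARGINAL

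Ananthakrishnan et al. [2021] give an example in which unlabelled data lets one method certify a region that two other methods cannot. We ask how much unlabelled data can help the best learner.

Let $m(\epsilon,\delta)$ be the least sample size of an $(\alpha,\delta)$-valid learner with worst-case expected excess risk at most $\epsilon$. Define $m_{\rm marg}(\epsilon,\delta)$ in the same way for learners that are also given $\mu$. Both quantities refer to the worst case over all marginals, so nothing links the marginal to the labels.

**Theorem 2.**

(a) For every $\mathcal F$, we have $m(2\epsilon,2\delta)\le m_{\rm marg}(\epsilon,\delta)\,\big(m_{\rm marg}(\epsilon,\delta)+1\big)$.

(b) For every $d\in\mathbb N$ there is a finite family with $m(\alpha/4,1/2)>d$ and $m_{\rm marg}(\epsilon,\delta)\le C_{\alpha,\epsilon,\delta}\sqrt d$ for all $\epsilon,\delta\in(0,1)$. The constant does not depend on $d$.

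## 7 DISCUSSION

For binary labels and arbitrary marginals, box-stars are the only obstruction to point-wise valid coverage with vanishing excess risk. Several questions remain open. The exponents in Theorem 1 are far apart, and our learner is not computationally efficient. Our upper bound does not give validity at all points on a single event. Finally, assumptions that involve the marginal, such as generative models, fall outside our setting.

## A PROOFS

### A.1 USEFUL LEMMAS

For a finite set $V$, let $V_p$ be the random subset that includes each element independently with probability $p$.

**Lemma 2 (Pajor, 1985).** For a finite set $T$, every family $\mathcal H\subseteq\{0,1\}^T$ shatters at least $|\mathcal H|$ subsets of $T$.

**Lemma 3 (Han's inequality for relative entropy; Boucheron et al., 2013, Chapter 4).** Let $P=\prod_vP_v$ and $Q$ be distributions on a finite product space. Then
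$$\mathrm{KL}(Q\|P)\le\sum_v\mathbb E_{\xi\sim Q}\,\mathrm{KL}\big(Q(\xi_v\in\cdot\mid\xi_{-v})\,\|\,P_v\big).$$

The next lemma is a version of the container lemma of Campos and Samotij [2024]. We include a proof, which follows their approach.

**Lemma 4 (Containers).** Let $\mathcal I$ be a family of subsets of a finite set $V$ that is closed under taking subsets. Let $p\in(0,1/2]$ and $\theta\in(0,1)$. There is a map $J\mapsto L(J)$ such that every $I\in\mathcal I$ has a subset $J$ with
$$|J|\le2p|V|/\theta,\qquad I\subseteq L(J),\qquad \Pr[L(J)_p\in\mathcal I]\ge1-2\theta p|V| .$$

*Proof.* Define
$$\pi(J)=\Pr[J\cup V_p\in\mathcal I],\qquad L(J)=\{v:\pi(J\cup\{v\})\ge(1-\theta)\pi(J)\}.$$
Start from $J=\emptyset$. While some $v\in I$ lies outside $L(J)$, add it to $J$. Each addition multiplies $\pi(J)$ by less than $e^{-\theta}$. Since $J\in\mathcal I$ throughout, we have $\pi(J)\ge(1-p)^{|V|}\ge e^{-2p|V|}$. So the process ends with $|J|\le2p|V|/\theta$ and $I\subseteq L:=L(J)$.

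Let $W$ be distributed as $V_p$ conditioned on $J\cup V_p\in\mathcal I$. Call $v$ *blocked* if $J\cup W\cup\{v\}\notin\mathcal I$. This event depends only on $W\setminus\{v\}$. For $v\in L$, its probability is $1-\pi(J\cup\{v\})/\pi(J)\le\theta$.

Given $W\setminus\{v\}$, the indicator of $v\in W$ is Bernoulli($p$) if $v$ is not blocked, and is zero otherwise. Its divergence from Bernoulli($p$) is $0$ in the first case and $\ln\frac1{1-p}\le2p$ in the second.

Apply Lemma 3 to the law of $W\cap L$ given $W\setminus L$, and average over $W\setminus L$. It follows that, for some value of $W\setminus L$, this conditional law has divergence at most $2\theta p|V|$ from the law of $L_p$. It is supported on $\mathcal I$, so its divergence is at least $-\ln\Pr[L_p\in\mathcal I]$. Hence $\Pr[L_p\in\mathcal I]\ge e^{-2\theta p|V|}\ge1-2\theta p|V|$. ∎

### A.2 THE LEARNER

*Proof of Lemma 1.* If $\mathcal G$ is empty, take the empty collection. Otherwise let $V=[n]\times G$. Let $\mathcal I$ consist of all subsets of the graphs $\{(j,\bar g(x_j)):j\in[n]\}$ for $g\in\mathcal G$.

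Apply Lemma 4 to each graph, with $p=2k/n$ and $\theta=1/(16k|G|)$. Then $|J|\le t$, so at most $(n|G|+1)^t$ containers arise. Each container $L$ satisfies $\Pr[L_p\in\mathcal I]\ge3/4$. Define its box by letting $a_j$ and $b_j$ be the least and greatest $v$ with $(j,v)\in L$. These exist because $L$ includes a graph. Property 1 follows.

For property 2, draw $\sigma\in\{0,1\}^n$ uniformly and independently of $L_p$. Put $v_j=a_j$ if $\sigma_j=0$ and $v_j=b_j$ otherwise. Let $T'=\{j:(j,v_j)\in L_p\}$. Then $T'$ is distributed as $[n]_p$ and is independent of $\sigma$.

Let $\mathcal H(T')\subseteq\{0,1\}^{T'}$ be the set of patterns for which $\{(j,v_j):j\in T'\}\in\mathcal I$. If $L_p\in\mathcal I$, then the restriction of $\sigma$ to $T'$ lies in $\mathcal H(T')$. Therefore
$$\mathbb E\big[\,|\mathcal H(T')|\,2^{-|T'|}\big]\ge3/4 .$$
By Lemma 2, a uniformly random subset $T$ of $T'$ is shattered by $\mathcal H(T')$ with probability at least $3/4$. In that case $\mathcal G$ fills the box on $T$. Finally, $T$ is distributed as $[n]_{k/n}$. ∎

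*Proof of Proposition 1.* We follow the three steps of the outline.

**1. Validity.** At any $w$ there are at most $M=2(n+1)(n|G|+1)^t$ tests. The boxes do not depend on $Z$. So every test that the algorithm can meet belongs to a fixed set of at most $M^{R+2}$ vectors in $\{-1,0,1\}^n$. By Hoeffding's inequality, all of these vectors satisfy
$$|\langle\chi,Z-\ell\rangle|\le\eta n,\tag{1}$$
except with probability $2M^{R+2}\exp(-2\eta^2\epsilon^2n)$. Each of $R$, $t$ and $\eta^{-2}$ is $O(N^4/\epsilon^2)$, and $N\ge1/\epsilon$. So this probability is at most $\delta$ for the stated $n$, and also $n\ge 4k$. Assume (1) from now on.

A test used in an update satisfies $\langle\chi,\ell-w\rangle\ge\eta n$. Hence
$$\|\ell-w-\eta\chi\|_2^2\le\|\ell-w\|_2^2-\eta^2n .$$
Clipping does not increase the distance to $\ell$. Initially $\|\ell-w\|_2^2\le n/4$, so fewer than $R$ updates occur. The loop therefore ends because no test qualifies. By (1), every test at the final $w$ satisfies
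$$\langle\chi,\ell-w\rangle\le3\eta n.\tag{2}$$

Suppose that $\ell_i>\alpha$. Then some $B\in\mathcal B_i$ contains $\ell$, so $\ell_j\in[a_j-\tau,b_j]$ for all $j$. Its test $\varphi$ gives $d(w,B)\le\langle\varphi,\ell-w\rangle\le3\eta n$. Thus $i\notin K$, which proves (i).

**2. The set $U=\{i\notin K:w_i\le\alpha-\gamma\}$ has at most $\epsilon n$ elements.** For each $i\in U$, choose $B^i=(a^i,b^i)\in\mathcal B_i$ with $d(w,B^i)\le3\eta n$. Call $j$ *far* for $i$ if $w_j\notin[a^i_j-2\tau,\,b^i_j+\tau]$. At most $3\eta n/\tau=n/(4k)$ indices are far for $i$.

Draw $T=[n]_{k/n}$. Call $i\in U\cap T$ *good* if $\mathcal F^i$ fills $B^i$ on $T\setminus\{i\}$ and no index of $T\setminus\{i\}$ is far for $i$. Each of these two conditions fails with probability at most $1/4$, and both depend only on $T\setminus\{i\}$. So the expected number of good indices is at least $k|U|/(2n)$.

If $|U|>\epsilon n$, then some outcome has at least $N$ good indices. Keep $N$ of them. For distinct kept indices $i$ and $j$, set
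$$A_{ij}=\{\min(a^i_j,w_j),\ \max(b^i_j,w_j)\}.$$
Condition 1 of Definition 3 holds. If $\bar f(x_j)=a^i_j$, then $f(x_j)$ is within $2\tau=1/N$ of $\min A_{ij}$. If $\bar f(x_j)=b^i_j$, then $f(x_j)$ is within $1/N$ of $\max A_{ij}$. Since $\mathcal F^i$ fills $B^i$ on the other kept indices, condition 2 holds.

The kept points are distinct. Indeed, choosing $v_j=\min A_{ij}$ gives a function with $f(x_j)\le\alpha-\gamma+1/N\le\alpha<f(x_i)$. We have found a box-star of size $N>s$, a contradiction.

**3. The remaining points.** Let $(a,b)\in\mathcal B_0$ contain $\ell$, and let
$$E=\{j:a_j\le\alpha-\gamma\text{ and }b_j>\alpha\}.$$
We claim that $|E|\le\epsilon n$. Otherwise $|T\cap E|$ is binomial with mean above $2N\ge8$. By Chebyshev's inequality, it is at least $N$ with probability at least $1/2$. By Lemma 1, $\mathcal F$ then fills the box on some $N$ indices of $E$. Choosing $b_i$ at one index and $a_j$ at the others shows that these points are distinct and form a plain box-star, with the $a_j$ in the role of the $w_j$. This contradicts $N>s$.

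Only indices with $\ell_j\le\alpha$ contribute to the sum in (ii). Each such index outside $K$ belongs to one of three groups.

- The indices in $U\cup E$ contribute at most $2\epsilon n\alpha\le\epsilon n$ in total.
- An index outside $E$ with $b_j>\alpha$ has $\ell_j\ge a_j-\tau>\alpha-\gamma-\tau$. It contributes at most $\gamma+\tau$.
- All other indices lie in $H=\{j:w_j>\alpha-\gamma,\ b_j\le\alpha\}$. On $H$ we have $\ell_j\le\alpha$. Applying (2) to the test $\psi$ gives
$$\sum_{j\in H}(\alpha-\ell_j)\le\gamma|H|+\sum_{j\in H}(w_j-\ell_j)\le\gamma|H|+3\eta n .$$

The second group and $H$ are disjoint subsets of $\{j:\ell_j\le\alpha\}$. Since $\tau+3\eta\le\epsilon$, claim (ii) follows. ∎

### A.3 THE CHARACTERIZATION

*Proof of Theorem 1(a).* It suffices to prove the bound $\gamma+10\epsilon$ for $\epsilon\le1/2$ and then rescale $\epsilon$. Put $n=m+1$ and $\delta'=\min\{\delta,\epsilon\}/4$.

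Given a test point, the learner inserts it among the training points at a uniformly random position $i$. It reveals each training label independently with probability $\epsilon$. At a revealed position it sets $Z_j=Y_j/\epsilon$ and $Z'_j=(1-Y_j)/\epsilon$. At all other positions, including $i$, it sets $Z_j=Z'_j=0$.

It runs Algorithm 1 on $(\mathcal F,Z)$ and on $(1-\mathcal F,Z')$, obtaining sets $K_0$ and $K_1$. The decision at an index is $\{y\}$ if the index lies in $K_y\setminus K_{1-y}$, and is $\{0,1\}$ otherwise. The learner outputs the decision at $i$.

Consider the experiment in which the test point also has a label that is revealed with probability $\epsilon$. The learner's run is this experiment conditioned on that label staying hidden, an event of probability $1-\epsilon$. In the experiment, given the points, Proposition 1 applies to both runs. So with probability at least $1-2\delta'$, its conclusions hold for both, and all $n$ decisions are valid. For any fixed test point, the learner therefore fails with probability at most $2\delta'/(1-\epsilon)\le\delta$.

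On the same event, $K_0$ and $K_1$ are disjoint because $\alpha<1/2$. The excess loss at index $j$ is then
$$(\alpha-\ell_j)_+\,\mathbb 1[j\notin K_0]+(\alpha-1+\ell_j)_+\,\mathbb 1[j\notin K_1].$$
The sets $\{j:\ell_j\le\alpha\}$ and $\{j:1-\ell_j\le\alpha\}$ are disjoint. By (ii), the average excess loss over the $n$ indices is at most $\gamma+4\epsilon$. Off the event it is at most $1$.

If the test point is drawn from $\mu$, then in the experiment $i$ is independent of the points, the labels and the revealed set. Hence
$$\mathbb E\,[\mathrm{ex}(c)]\le\frac{\gamma+4\epsilon+2\delta'}{1-\epsilon}\le\gamma+10\epsilon .\qquad∎$$

*Proof of Theorem 1(b).* The claim is trivial if $s=1$. Otherwise take a box-star of any size $N\ge2$. After exchanging the labels if necessary, it is a box-star for $\mathcal F$. Let $\mu$ be uniform on $x_1,\dots,x_{N-1}$. The learner may know $\mu$.

For each $i\in[N]$, define a random function $f_i\in\mathcal F$ as follows. Draw $v_j\in A_{ij}$ independently with mean $w_j$, and take the function supplied by Definition 3. Let $Q$ be the law of a sample with marginal $\mu$ and label probability $w_j$ at $x_j$. Put $\Delta=3m^2/N$.

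Fix $i<N$, and suppose that the labels are generated by $f_i$ or by $f_N$. Except with probability $m(m+1)/N$, the sample points are distinct and avoid $x_i$. Given such points, replacing each label probability by the corresponding $v_j$ changes the law of the labels by at most $m/N$ in total variation. After this replacement each $v_j$ affects at most one label, so the labels are independent with means $w_j$. We conclude:

- Under $f_i$, the law of $S$ is within $\Delta$ of $Q$.
- Under $f_N$, the law of $(v_i,S)$ is within $\Delta$ of that of an independent pair with $S\sim Q$.

Since $f_i(x_i)>\alpha$, validity and the first fact give $Q[c(x_i)=\{0\}]\le\delta+\Delta$. Any output other than $\{0\}$ has excess loss at least $(\alpha-\ell(x_i))_+$ at $x_i$. Also $\mathbb E(\alpha-v_i)_+\ge\alpha-w_i\ge\gamma$. By the second fact, the expected excess loss at $x_i$ under $f_N$ is at least
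$$\gamma(1-\delta-\Delta)-\Delta-\frac1N\ \ge\ (1-\delta)\gamma-\frac{7m^2}{N}.$$
Averaging over $i<N$ shows that some realization of $f_N$ has at least this expected excess risk. Take $N=s$, or let $N\to\infty$ if $s=\infty$. ∎

*Proof of Corollary 1.* The limit exists because $\rho$ is non-increasing in $m$. Apply Theorem 1(b) at scales below $\gamma^*$ and Theorem 1(a) at scales above it. If $\gamma^*=\alpha$, the upper bound is attained by the trivial hypothesis. ∎

*Proof of Corollary 2.* Suppose that $s_{\alpha+\gamma,2\gamma}<\infty$. Apply Theorem 1(a) at level $\alpha+\gamma$ and scale $2\gamma$, with $\epsilon=\delta=\gamma$. The resulting learner has miscoverage at most $\alpha+2\gamma$ at each point. Its excess risk is at most $3\gamma$ when the set $\{0,1\}$ costs $\alpha+\gamma$, and hence at most $4\gamma$ when it costs $\alpha$.

Replace its output by $\{0,1\}$ with probability $2\gamma/\alpha$. The miscoverage becomes at most $(1-2\gamma/\alpha)(\alpha+2\gamma)\le\alpha$, and the excess risk is at most $6\gamma$. Now let $\gamma\to0$.

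Conversely, suppose that $s_{\alpha+\gamma,2\gamma}=\infty$. In the proof of Theorem 1(b) we then have $w_j\le\alpha-\gamma$ and $f_i(x_i)>\alpha+\gamma$. Under $f_i$, conditional coverage forces $\Pr[c(x_i)=\{0\}]\le\alpha/(\alpha+\gamma)$. That proof applies with this number in place of $\delta$. It gives excess risk at least $\gamma^2/(\alpha+\gamma)$ at every sample size. ∎

*Proof of the claims in Example 1.* In both families $1-f\ge1/2$. So a box-star of size $N\ge2$ for the complementary family has $N<1/\gamma$.

In a box-star for the family itself, $f(x_i)>\alpha$ forces $z=x_i$. Take three of its points $x_1<x_2<x_3$. For $\mathcal F_1$,
$$2u-1/N\le\min A_{12}\le w_2\le\max A_{32}\le u+1/N,$$
so $N\le2/u$. For a plain box-star of $\mathcal F_2$, the value $w_2$ is within $1/N$ of $2u$ and within $1/N$ of $u$ or $3u$. Again $N\le2/u$.

Finally, every finite set is an $(\alpha,3\alpha/4)$-box-star for $\mathcal F_2$. Take $w_j=2u$, with $A_{ij}=\{u,3u\}$ if $x_j<x_i$ and $A_{ij}=\{2u\}$ otherwise. The other claims hold because the sets $\{f>\alpha\}$ are singletons and the values in $\mathcal F_1$ vary freely within their intervals. ∎

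### A.4 KNOWLEDGE OF THE MARGINAL

*Proof of Theorem 2(a).* Let $A$ be a learner that is given the marginal and uses $r=m_{\rm marg}(\epsilon,\delta)$ examples. Pool $r(r+1)$ training points with the test point, and let $\hat\mu$ be the empirical distribution of the pool. Run $A$ with the marginal $\hat\mu$ on $r$ training examples chosen without replacement. Return its output at the test point.

Given the pool, this is a run of $A$ on an i.i.d. sample from $(\hat\mu,\ell)$, conditioned on the sampled positions being distinct and different from the test position. That event has probability at least $1/2$. So the failure probability at most doubles, and so does the expected excess loss at the test point. If the test point is drawn from $\mu$, its position in the unordered pool is uniform. The expected excess risk is therefore at most $2\epsilon$. ∎

*Proof of Theorem 2(b).* Let $q$ be a prime much larger than $d^2$. Fix a linear order on $X=\mathbb F_q^2$, and put $u=\alpha/8$. For each $z\in X$ and each polynomial $h$ of degree less than $d$, the family contains
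$$f_{h,z}(x)=\begin{cases}3u,& x<z\text{ and }x\text{ is on the graph of }h,\\ u,& x<z\text{ and }x\text{ is off the graph of }h,\\ 1/2,&x=z,\\ 2u,&x>z.\end{cases}$$

**1. Without the marginal, $d$ examples do not suffice.** Let $Q$ be the law of $d$ uniform points with independent Bernoulli($2u$) labels. Fix $z$ and draw $h$ uniformly. Let the marginal be the law of $(\xi,h(\xi)+\beta)$, where $\xi\in\mathbb F_q$ and $\beta\in\{0,1\}$ are independent and uniform.

Except with probability $d^2/q$, the first coordinates in the sample are distinct and differ from that of $z$. The values of $h$ at these coordinates are then independent and uniform. So the second coordinates are uniform and independent of the bits $\beta$. Averaging over these bits gives independent Bernoulli($2u$) labels. Hence the law of the sample is within $d^2/q$ of $Q$.

An $(\alpha,1/2)$-valid learner must therefore satisfy $Q[c(z)=\{0\}]\le1/2+d^2/q$ for every $z$. Now take the uniform marginal, and let the exceptional point be the least element of $X$. The law of the sample is within $d/q^2$ of $Q$, and the CLF equals $2u$ at all other points. As $q\to\infty$, the excess risk is at least $(\alpha-2u)/2-o(1)$. This exceeds $\alpha/4$ for large $q$.

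**2. Testing an interval with a known marginal.** Let $\nu$ be a known distribution on an interval of $X$ that does not contain $z$. The interval is either *flat*, with $\ell=2u$, or *rough*, with $\ell=2u+ug$. Here $g=1$ on some graph and $g=-1$ off it. We show that $O_\alpha(\sqrt d\,\ln(2/\kappa))$ examples distinguish the two cases with error probability $\kappa$.

Let $\Gamma=\{x:\nu(x)\ge1/(400d)\}$, so that $|\Gamma|\le400d$.

If $\nu(\Gamma)\ge1/2$, then a batch of $O(\sqrt d)$ examples contains a repeated point with probability at least $1/2$. For the two labels of the first repetition, $(Y-2u)(Y'-2u)$ has mean $0$ in the flat case and $u^2$ in the rough case. Averaging over independent batches gives the test.

Otherwise, condition $\nu$ on the complement of $\Gamma$. Every atom now has mass at most $1/(200d)$. Two distinct graphs share fewer than $d$ points, so their intersection has mass at most $1/200$. At most four graphs can therefore have mass at least $1/4$, since five would cover mass at least $5/4-10/200>1$.

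So in the rough case, either $g$ is one of at most four known functions $g_j$, or $\mathbb Eg\le-1/2$. Estimate $\mathbb E[Y-2u]$ and each $\mathbb E[(Y-2u)g_j]$. All of these vanish in the flat case. In the rough case, one of them has absolute value at least $u/2$. Hoeffding's inequality gives the test.

**3. The learner.** Scan $X$ in order, closing an interval as soon as its mass reaches $\epsilon$. A final piece of smaller mass may remain. Test each closed interval as in step 2. For each atom of mass at least $\epsilon$, decide from its own labels whether its label probability is $1/2$ or at most $3u$.

There are at most $2/\epsilon$ decisions. With $C_{\alpha,\epsilon,\delta}\sqrt d$ examples, all decisions about heavy atoms and about intervals not containing $z$ are correct, except with probability $\min\{\epsilon,\delta\}$.

At a heavy atom, output $\{0\}$ if its label probability was judged to be at most $3u$. At any other point $x$, output $\{0\}$ if an interval entirely to the left of $x$ was declared flat, or one entirely to its right was declared rough. In all other cases, output $\{0,1\}$.

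If the decisions are correct, then $z$ receives $\{0,1\}$, so the output is valid. Every other point that receives $\{0,1\}$ has mass below $\epsilon$ and lies in the piece containing $z$ or in an adjacent piece. These points have total mass at most $6\epsilon$. The expected excess risk is thus at most $6\epsilon\alpha+\epsilon\le4\epsilon$. Rescaling $\epsilon$ completes the proof. ∎
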